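# Spurious Zeros in the Loading Matrix of Factor Models for High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse estimator of a loading matrix can gain zeros by moving slightly away from the estimated loading space, and it can gain more by giving up orthogonality. We ask how many zeros these two devices produce when no true loading is zero. For $r$ factors with smoothly distributed loadings, the largest fraction of zeros within distance $\epsilon$ of the loading space is asymptotic to $C\epsilon^{2/3}$. We find $C$ with and without orthogonality, and show that the ratio of the two constants is bounded by $r^{2/3}$, which is best possible. Under a nondegeneracy condition, we also obtain the exact second-order term and the shape of the sparsest estimate. Its columns collapse onto one vector and fan out in a single plane: the second singular value has order $\epsilon^{2/9}$, and all later ones are $o(\epsilon^{2/3})$, whatever the number of factors. Finally, we show that the sequential estimator of Liu and Wang (2025) has a nondegenerate limit, and we determine how many spurious zeros it reports.

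## 1 Introduction

Factor models describe a large panel of time series through a few latent processes. Their loadings are easier to read when many are zero, and several methods now estimate sparse loading matrices; see Freyaldenhoven (2020), Uematsu and Yamagata (2022) and Cui et al. (2026). Liu and Wang (2025) start from the loading space estimated by Lam et al. (2011) and relax two customary restrictions. Their estimate may deviate slightly from that space, and its columns need not be orthogonal. In their data example, this yields 41 zeros among 100 loadings, against at most 16 for an orthogonal competitor.

The theory behind such methods assumes that the true loadings are sparse. To interpret a count of zeros, however, one also needs to know what the same relaxations deliver when the loadings are dense. We ask three questions. How many zeros are then available at a given distance from the loading space? How many of them are due to dropping orthogonality? What does the sparsest estimate look like?

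Related questions arise in factor rotation and in approximation theory. Bargmann (1955) assessed the significance of counts of near-zero loadings, and Kiers (1994) rotated obliquely to minimize the smallest loadings. The danger that oblique factors collapse is well known (Browne, 2001). In this literature the loading space is held fixed. For Gaussian vectors, Mallat and Zeitouni (2011), Litvak and Tikhomirov (2018) and Gao et al. (2026) study the best orthonormal basis for sparse approximation, and Akçakaya and Tarokh (2007) give distortion bounds for arbitrary frames. Kunisky (2026) conjectures that a rank-two configuration is extremal in a problem on Gaussian minima. To our knowledge, none of this work gives the exact trade-off over all non-orthogonal bases for general dense loadings, or identifies its optimizers.

We make three contributions. First, we find the trade-off to first order, together with the sharp factor by which non-orthogonality can inflate the number of spurious zeros. Second, we find its second-order term and prove that the sparsest estimates are asymptotically of rank two. The proof reduces the problem to a system of $r$ points in which two points repel only if no third point lies between them. We show that this system is always minimized on a line. Third, we derive the limit of the sequential estimator of Liu and Wang (2025) under dense loadings.

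Section 2 sets up the model and Section 3 defines the estimates. Section 4 states the results, Section 5 works out examples, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Model

We begin with notation. The Euclidean norm is $\|\cdot\|$. For a matrix $Q$, $\mathcal M(Q)$ is its column space, $P_Q$ is the orthogonal projection onto that space, and $\sigma_1(Q)\ge\sigma_2(Q)\ge\cdots$ are its singular values. We write $\zeta(Q)$ for the fraction of entries of $Q$ that are zero. The distance between $r$-dimensional spaces $U$ and $V$ is the metric

$$
\mathcal D(U,V)=\{1-\operatorname{tr}(P_UP_V)/r\}^{1/2}=(2r)^{-1/2}\|P_U-P_V\|_F .
$$

The observed $p$-dimensional series follows

$$
x_t=Af_t+\varepsilon_t,\qquad t=1,\dots,n,
$$

where $f_t$ contains a fixed number $r\ge2$ of factors and $\varepsilon_t$ is white noise. The loading space is $L=\mathcal M(A)$.

We model dense loadings by taking the rows $a_1^\top,\dots,a_p^\top$ of $A$ to be independent copies of a continuously distributed vector $a^\top$. Replacing $A$ by $AV$ with $V$ invertible does not change $L$, so we normalize $\mathrm E(aa^\top)=I_r$.

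For $v\neq0$, let $\rho(v)$ be the density of $v^\top a$ at zero. Then $\rho(v)=\rho(v/\|v\|)/\|v\|$. Define

$$
\rho_*=\max_{\|w\|=1}\rho(w),\qquad
\rho_\perp=\max_{w_1,\dots,w_r\ \text{orthonormal}}\ \frac1r\sum_{i=1}^r\rho(w_i).
$$

**Example 1.** Take a unit vector $w$ and delete the entries of $Aw$ that are smaller than $\tau$ in absolute value. About a fraction $2\rho(w)\tau$ of the entries become zero, at a relative squared error of about $\frac23\rho(w)\tau^3$. Zeros are therefore cheapest where $\rho$ is largest. Orthogonal columns cannot all be near that direction, but non-orthogonal columns can.

## 3 Estimation

### 3.1 The standard estimation method

Let $\hat\Sigma_x(h)$ be the sample autocovariance matrix at lag $h$. Lam et al. (2011) estimate $L$ by $\hat L=\mathcal M(\hat S)$, where $\hat S$ contains the $r$ leading eigenvectors of $\sum_{h=1}^{h_0}\hat\Sigma_x(h)\hat\Sigma_x(h)^\top$. Our results depend on $\hat L$ only through

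$$
d_n=\mathcal D(\hat L,L),
$$

so any other first-stage estimator may be used.

### 3.2 Estimation with regularization

#### 3.2.1 The sparsest estimate at a given distance

For an $r$-dimensional space $U\subset\mathbb R^p$, define

$$
Z(U,\epsilon)=\max\{\zeta(Q):\ Q\in\mathbb R^{p\times r},\ \operatorname{rank}Q=r,\ \mathcal D(U,\mathcal M(Q))\le\epsilon\}.
$$

Let $Z^\perp(U,\epsilon)$ be the same maximum over matrices with orthogonal columns. Every estimate within distance $\epsilon$ of $\hat L$, however it is computed or tuned, has at most the fraction $Z(\hat L,\epsilon)$ of zeros.

#### 3.2.2 The sequential estimator

Let $\mathcal P_\gamma(x;\lambda)=\int_0^{|x|}(\lambda-y/\gamma)_+\,dy$ be the minimax concave penalty of Zhang (2010), with $\gamma>1$ fixed. Given $\hat q_1,\dots,\hat q_{i-1}$, let $B_i$ project onto their orthogonal complement. Liu and Wang (2025) obtain $\hat q_i$ by minimizing

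$$
\tfrac12\|\hat S\hat S^\top-ss^\top\|_F^2+\sum_{j=1}^p\mathcal P_\gamma(q_j;\lambda)
\quad\text{subject to}\quad s=B_iq,\ \ \|s\|=1. \tag{1}
$$

We write $\hat Q=(\hat q_1,\dots,\hat q_r)$.

## 4 Theoretical properties

Limits are taken as $n,p\to\infty$, and $\epsilon$ denotes a deterministic sequence. We use the following conditions.

**(C1)** The vector $a$ satisfies $\mathrm E(aa^\top)=I_r$ and has a positive, continuously differentiable density $f$ with $f(a)+\|\nabla f(a)\|\le C(1+\|a\|)^{-r-5}$.

**(C2)** On the unit sphere, $\rho$ is maximized only at $\pm w_*$. For $x\perp w_*$, put $w(x)=(w_*+x)/\|w_*+x\|$. Then
$$
\rho(w(x))=\rho_*\{1-H(x)+o(\|x\|^2)\}
$$
for a positive definite quadratic form $H$ on $w_*^\perp$.

**(C3)** $\epsilon\to0$, $p\epsilon^2\to\infty$ and $d_n=o_p(\epsilon)$.

Under (C1), almost surely no nonzero vector of $L$ has more than $r-1$ zeros. Condition (C2) asks that the maximum of $\rho$ be unique and nondegenerate, and is needed only in Theorem 2. For strong factors, the rate in Lam et al. (2011) is $d_n=O_p(n^{-1/2})$. In that case (C3) holds when $\epsilon\to0$ more slowly than $\min(n,p)^{-1/2}$, with no restriction on $p/n$.

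Our first result counts the available zeros.

**Theorem 1.** *Under (C1) and (C3),*

$$
Z(\hat L,\epsilon)=(12\rho_*^2\epsilon^2)^{1/3}\{1+o_p(1)\},\qquad
Z^\perp(\hat L,\epsilon)=(12\rho_\perp^2\epsilon^2)^{1/3}\{1+o_p(1)\}.
$$

*The limiting ratio $(\rho_*/\rho_\perp)^{2/3}$ lies in $[1,r^{2/3})$, and the upper bound cannot be lowered.*

The ratio equals one exactly when some orthonormal basis consists of maximizers of $\rho$. In every other case, including whenever (C2) holds, dropping orthogonality multiplies the number of zeros by a constant greater than one, although no true loading is zero.

We next describe how this gain is achieved. For a unit vector $u\perp w_*$, let $\omega(u)$ be the joint density of $(w_*^\top a,u^\top a)$ at the origin, and put

$$
\beta(u)=\frac{3\omega(u)}{2\rho_*},\qquad
\alpha(u)=\Big\{\frac{\beta(u)}{H(u)}\Big\}^{1/3},\qquad
K=\min_u\{H(u)\beta(u)^2\}^{1/3}.
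$$

Let $\mathcal U$ be the set of minimizers $u$. Define also

$$
c_r=\min_{y_1<\dots<y_r}\Big\{\sum_{i=1}^ry_i^2+\sum_{i=1}^{r-1}\frac1{y_{i+1}-y_i}\Big\}. \tag{2}
$$

This strictly convex problem has a unique minimizer $y^*$, whose coordinates sum to zero. For example, $c_2=3/2$ and $c_3=3\cdot2^{1/3}$.

**Theorem 2.** *Assume (C1)–(C3), $p\epsilon^{20/9}\to\infty$ and $d_n=o_p(\epsilon^{13/9})$. Put $\tau=\{3\epsilon^2/(2\rho_*)\}^{1/3}$.*

*(a) The largest fraction of zeros satisfies*
$$
Z(\hat L,\epsilon)=2\rho_*\tau\Big\{1-\frac{2Kc_r}{3r}\,\tau^{2/3}+o_p(\tau^{2/3})\Big\}.
$$

*(b) Let $\tilde Q$ have rank $r$ and unit columns. Suppose that $\mathcal D(\hat L,\mathcal M(\tilde Q))\le\epsilon$ and $\zeta(\tilde Q)\ge Z(\hat L,\epsilon)-o_p(\tau^{5/3})$. Then, after reordering the columns and changing their signs, there is a random $u\in\mathcal U$ such that*
$$
\big\|\tilde q_i-p^{-1/2}A\{w_*+\tau^{1/3}\alpha(u)y_i^*u\}\big\|=o_p(\tau^{1/3}),\qquad i=1,\dots,r.
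$$
*Moreover,*
$$
\sigma_1(\tilde Q)=\sqrt r+o_p(1),\qquad
\sigma_2(\tilde Q)=\{\alpha(u)\|y^*\|+o_p(1)\}\,\tau^{1/3},
$$
*and $\sigma_k(\tilde Q)=o_p(\tau)$ for $3\le k\le r$.*

Part (b) applies in particular to every exact maximizer. All columns approach one vector, at the slow rate $\epsilon^{2/9}$. One might expect them to spread around it in $r-1$ directions. Instead they use a single direction, and the rest of the loading space is carried by differences of size $o_p(\epsilon^{2/3})$.

**Remark 1.** The function $\rho$ pulls every column toward $w_*$. Two nearby columns repel because they compete for the same small entries. A column lying between two others removes their competition, and this saving is large enough to make a line optimal for every $r$ (Lemma 3).

The normalization in (1) changes the outcome. Call $(v_1,\dots,v_r)$ a *greedy sequence* if each $v_i$ maximizes $\rho(v)$ among the vectors at distance one from $\operatorname{span}(v_1,\dots,v_{i-1})$. Every greedy sequence satisfies $\|v_i\|\le R_0$, where $R_0=\rho_*/\min_{\|w\|=1}\rho(w)$.

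**Theorem 3.** *Put $\tau=\lambda\sqrt p$. Assume (C1), and (C3) with $\epsilon=\tau^{3/2}$. Fix any $R>R_0$, and let each $\hat q_i$ minimize (1) over $\|q\|\le R$. With probability tending to one, this bound is inactive. There is a random greedy sequence such that, with $\rho_s=r^{-1}\sum_i\rho(v_i)$ and $\hat{\mathcal D}=\mathcal D(\hat L,\mathcal M(\hat Q))$,*

$$
\|\hat q_i-p^{-1/2}Av_i\|=o_p(1),\qquad
\zeta(\hat Q)=\rho_s\tau\{1+o_p(1)\},\qquad
\hat{\mathcal D}^2=\frac{\gamma}{6}\rho_s\tau^3\{1+o_p(1)\}.
$$

*Consequently, $\zeta(\hat Q)=(2\gamma)^{-1/3}(12\rho_s^2\hat{\mathcal D}^2)^{1/3}\{1+o_p(1)\}$.*

**Remark 2.** If the greedy sequence is unique up to signs, the estimator converges to a definite, well-conditioned basis of $L$, although $L$ has no sparse basis. Stability of the estimated columns is therefore not evidence of sparsity. The limit can also be oblique. For $r=2$, $v_2$ can be orthogonal to $v_1$ only if it is a critical point of $\rho$ on the unit circle.

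## 5 Examples

Write $\phi_0=(2\pi)^{-1/2}$.

### 5.1 Gaussian loadings

If $a\sim N(0,I_r)$, then $\rho_*=\rho_\perp=\rho_s=\phi_0$. Both $Z$ and $Z^\perp$ are asymptotic to $(6\epsilon^2/\pi)^{1/3}$. With $\gamma=3$, the value used by Liu and Wang (2025), the sequential estimator reports the fraction $(\hat{\mathcal D}^2/\pi)^{1/3}$. At distance $0.1$, these leading terms are about $27\%$ and $15\%$.

### 5.2 A scale mixture

Let the coordinates of $a$ be independent. Let the first be an equal mixture of $N(0,1-b)$ and $N(0,1+b)$, with $0<b<1$, and let the others be $N(0,1)$. For a unit vector $w$ with first coordinate $\pm\sqrt x$, we have $\rho(w)=\varphi(x)$, where

$$
\varphi(x)=\tfrac12\phi_0\{(1-bx)^{-1/2}+(1+bx)^{-1/2}\}.
$$

Conditions (C1) and (C2) hold, with $H(x)=\varphi'(1)\|x\|^2/\varphi(1)$ and $\beta=3\phi_0/2$.

The function $\varphi$ is increasing and convex, and the squared first coordinates of an orthonormal basis sum to one. Hence

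$$
\rho_*=\varphi(1),\qquad r\rho_\perp=\varphi(1)+(r-1)\phi_0 .
$$

For $r=3$ and $b=0.96$, dropping orthogonality gives asymptotically about $46\%$ more zeros. As $b\to1$, the ratio $\rho_*/\rho_\perp$ tends to $r$.

### 5.3 Log-concave loadings

Suppose that $f$ is also even and log-concave. Hensley's inequality (Section C) gives $12^{-1/2}\le\rho(w)\le2^{-1/2}$ for unit $w$. By Theorem 1, no estimate within distance $\epsilon$ has a fraction of zeros above $(6\epsilon^2)^{1/3}\{1+o_p(1)\}$. This benchmark involves neither $f$ nor $r$.

## 6 Conclusion

Dense loadings can be approximated within distance $\epsilon$ by matrices with a fraction of zeros of order $\epsilon^{2/3}$. Non-orthogonality can increase that fraction by a factor approaching $r^{2/3}$. Under (C2), the sparsest such matrices are nearly of rank two. These results do not show that the zeros in any particular application are spurious. They show that a count of zeros should be reported together with the distance moved and the conditioning of the estimate.

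Our analysis keeps $r$ fixed. Theorem 2 does not cover laws for which $\rho$ has several maximizers, such as the Gaussian law. Theorem 3 concerns minimizers of (1) in a ball, rather than the iterates of a numerical algorithm.

---

## SUPPLEMENTARY MATERIAL

Section A proves the theorems, Section B proves the lemmas they use, and Section C states the cited results.

## A Proof of Theorems

Put $\hat\Sigma=A^\top A/p$. Let $\mathcal C$ be the class of Boolean combinations of at most $2^r$ sets $\{a:\pi(a)>0\}$, where $\pi$ is a polynomial of degree at most two. Define

$$
\Delta=\max\Big\{\|\hat\Sigma-I_r\|_2,\ \sup_{C\in\mathcal C}\big|p^{-1}\#\{j:a_j\in C\}-\mathrm P(a\in C)\big|\Big\}.
$$

Since $a$ has finite fourth moments, Result 1 in Section C gives $\Delta=O_p(p^{-1/2})$. A sequence converges in probability if every subsequence has an almost surely convergent further subsequence with the same limit. We may therefore treat the assumed $o_p$ bounds as deterministic, and pass to subsequences when convenient.

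By (C1), the joint densities of the projections of $a$ on orthonormal frames are bounded, jointly continuous in the frame and the argument, and bounded away from zero on compact sets. The one-dimensional densities are uniformly Lipschitz. Hence, for a fixed compactly supported function $F$ of bounded variation,

$$
\frac1p\sum_jF(v^\top a_j/\tau)=\tau\rho(v)\int F+O(\tau^2+\Delta), \tag{A.1}
$$

uniformly for $\|v\|$ in a compact subset of $(0,\infty)$.

Let $\mathcal W$ be the set of invertible matrices $W=(w_1,\dots,w_r)$ with unit columns. For $T\subset\{1,\dots,r\}$, let $P_T$ project onto $\operatorname{span}\{w_i:i\in T\}$. Define

$$
G_{W,\tau}(a)=\max_T\{\tau^2|T|-\|P_Ta\|^2\},\qquad \Gamma(W,\tau)=\mathrm E\,G_{W,\tau}(a),
$$

$$
J(W,\tau,\epsilon)=\frac{\epsilon^2+\Gamma(W,\tau)/r}{\tau^2},\qquad
z(W,\epsilon)=\inf_{\tau>0}J(W,\tau,\epsilon),\qquad
z(\epsilon)=\sup_{W\in\mathcal W}z(W,\epsilon).
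$$

The function $J$ is convex in $\tau^{-2}$. Since $0\le G_{W,\tau}\le r\tau^2$, we have $0\le z\le1$ and

$$
z(W,\epsilon)\le z(W,c\epsilon)\le c^2z(W,\epsilon),\qquad c\ge1. \tag{A.2}
$$

The triangle inequality gives

$$
Z(L,\epsilon-d_n)\le Z(\hat L,\epsilon)\le Z(L,\epsilon+d_n), \tag{A.3}
$$

and the same holds for $Z^\perp$. Combining (A.2), (A.3) and Lemma 1, we obtain

$$
Z(\hat L,\epsilon)=z(\epsilon)\{1+O(d_n/\epsilon)\}+O(\Delta+p^{-1}). \tag{A.4}
$$

### A.1 Proof of Theorem 1

**Part 1: arbitrary columns.** For $\varrho>0$,

$$
\min_{\tau>0}\Big\{\frac{\epsilon^2}{\tau^2}+\frac43\varrho\tau\Big\}=(12\varrho^2\epsilon^2)^{1/3},
\qquad\text{attained at }\tau^3=\frac{3\epsilon^2}{2\varrho}. \tag{A.5}
$$

Lemma 2 gives $\Gamma(W,\tau)\le\frac43r\rho_*\tau^3+O(\tau^4)$ uniformly in $W$. Thus $z(\epsilon)\le(12\rho_*^2\epsilon^2)^{1/3}\{1+o(1)\}$.

Conversely, fix $W\in\mathcal W$ and put $\varrho=r^{-1}\sum_i\rho(w_i)$. Lemma 2 gives $\Gamma(W,\tau)=\frac43r\varrho\tau^3+O(\tau^4)$. Therefore

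$$
\epsilon^{-2/3}J(W,\kappa\epsilon^{2/3},\epsilon)\to\kappa^{-2}+\tfrac43\varrho\kappa
$$

locally uniformly in $\kappa>0$. By convexity in $\kappa^{-2}$, the infima converge too, so $z(W,\epsilon)\sim(12\varrho^2\epsilon^2)^{1/3}$. We can choose $W$ with $\varrho$ arbitrarily close to $\rho_*$. Now (A.4) proves the first formula.

**Part 2: orthogonal columns.** By (A.3), it suffices to consider $Z^\perp(L,\epsilon)$. Throughout this part, $\tau\asymp\epsilon^{2/3}$.

*Step 1: upper bound.* Let $Q$ have orthonormal columns and be within distance $\epsilon$ of $L$. Write $P_LQ=p^{-1/2}AV$. Since $V^\top\hat\Sigma V=I_r+O(\epsilon^2)$, the matrix $V$ is within $o(1)$ of an orthogonal matrix. Also,

$$
r\epsilon^2\ge\|Q-P_LQ\|_F^2\ge\frac1p\sum_{(j,i):\,q_{ji}=0}(v_i^\top a_j)^2 .
$$

By (A.1),

$$
\tau^2\zeta(Q)-\epsilon^2\le\frac1{pr}\sum_{i,j}\{\tau^2-(v_i^\top a_j)^2\}_+\le\tfrac43\tau^3\{\rho_\perp+o(1)\}.
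$$

The upper bound follows from (A.5).

*Step 2: lower bound.* Let $w_1,\dots,w_r$ attain $\rho_\perp$, and put $y_i=p^{-1/2}Aw_i$. Let $D_i$ be the projection that deletes the coordinates $j$ with $|w_i^\top a_j|\le\tau$. By (A.1), it deletes the fraction $2\tau\rho(w_i)\{1+o(1)\}$ of the coordinates, and

$$
\|(I-D_i)y_i\|^2=\tfrac23\tau^3\rho(w_i)\{1+o(1)\}.
$$

Markov's inequality gives $\|(I-D_i)y_k\|=o_p(1)$. For $i\neq k$, the Cauchy–Schwarz inequality on the deleted coordinates then yields

$$
|(D_iy_i)^\top D_ky_k|\le\Delta+O(\epsilon)\,o_p(1)=o_p(\epsilon).
$$

Define $q_i$ recursively as the residual of $D_iy_i$ after projection on $D_iq_1,\dots,D_iq_{i-1}$. Then $q_i=D_iq_i$, so $q_i$ retains the zeros and is orthogonal to $q_1,\dots,q_{i-1}$.

Suppose that $\|q_k-D_ky_k\|=o_p(\epsilon)$ for $k<i$. The vectors $D_iq_k$ are then asymptotically orthonormal, and their inner products with $D_iy_i$ are $o_p(\epsilon)$. Hence $\|q_i-D_iy_i\|=o_p(\epsilon)$ as well.

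The resulting matrix has at least the fraction $2\tau\rho_\perp\{1+o_p(1)\}$ of zeros. Its squared distance from $L$ is at most $\frac23\tau^3\rho_\perp\{1+o_p(1)\}$. Take $\tau^3=3(1-\nu)\epsilon^2/(2\rho_\perp)$ and let $\nu\downarrow0$.

**Part 3: the ratio.** Complete a maximizer of $\rho$ to an orthonormal basis. Since $\rho>0$, we get $\rho_\perp\le\rho_*<r\rho_\perp$. Section 5.2 proves sharpness. ∎

### A.2 Proof of Theorem 2

Put

$$
\Phi(W,\tau)=\frac{\frac43r\rho_*\tau^3-\Gamma(W,\tau)}{\frac43\rho_*\tau^{11/3}} . \tag{A.6}
$$

For the value of $\tau$ in the theorem,

$$
J(W,\tau,\epsilon)=2\rho_*\tau\Big\{1-\frac{2}{3r}\Phi(W,\tau)\,\tau^{2/3}\Big\}. \tag{A.7}
$$

The rate assumptions make all error terms in (A.4) of order $o(\tau^{5/3})$.

**Part (a).** Lemmas 3 and 4(i) give $\liminf\inf_W\Phi(W,\tau)\ge Kc_r$. Together with (A.7), this proves the upper bound.

For the lower bound, fix $u\in\mathcal U$. Choose $W\in\mathcal W$ with
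$$
w_i=w(\tau^{1/3}\alpha(u)y_i^*u)+O(\tau^3).
$$
By Lemma 4(ii),

$$
\tau^{-1}J(W,\kappa\tau,\epsilon)\to\tfrac23\rho_*\kappa^{-2}+\tfrac43\rho_*\kappa
$$

locally uniformly in $\kappa$. By convexity, the infimum over all $\kappa$ is attained at some $\kappa_\epsilon\to1$. Lemma 4(ii) also gives $\Phi(W,\kappa_\epsilon\tau)\to Kc_r$. Using (A.5), we conclude that

$$
z(W,\epsilon)\ge2\rho_*\tau-\frac{4\rho_*}{3r}\{Kc_r+o(1)\}\tau^{5/3}.
$$

**Part (b).** Put $X=P_{\tilde Q}A$. By Lemma 1(a), the columns of $\tilde Q$ are multiples of $Xw_1,\dots,Xw_r$ for some $W\in\mathcal W$. That lemma and (A.2) also give

$$
\zeta(\tilde Q)\le J(W,\tau,\epsilon)+o(\tau^{5/3}).
$$

Part (a) and (A.7) now imply $\limsup\Phi(W,\tau)\le Kc_r$. By Lemma 4(iii), after reordering and changing signs,

$$
w_i=w_*+\tau^{1/3}\alpha(u)y_i^*u+o(\tau^{1/3}),
$$

and $\sigma_3(W)=o(\tau)$ if $r\ge3$.

We have $p^{-1/2}\|X-A\|_F=O(\epsilon)$, and both $\epsilon$ and $\Delta$ are $o(\tau^{1/3})$. This proves the expansion of $\tilde q_i$. The formulas for $\sigma_1$ and $\sigma_2$ follow because $u\perp w_*$ and $\sum_iy_i^*=0$. Finally, $\sigma_3(\tilde Q)=O(\sigma_3(W))$. ∎

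### A.3 Proof of Theorem 3

In this proof, norms and inner products on $\mathbb R^p$ are those of $\langle x,y\rangle=x^\top y/p$. Put $x=\sqrt p\,q$, and let $\hat P$ project onto $\hat L$. Up to a constant, problem (1) minimizes

$$
\ell(x)+\frac1p\sum_j\mathcal P_\gamma(x_j;\tau),\qquad
\ell(x)=\|s-\hat Ps\|^2,\quad s=B_ix,\quad\|s\|=1 .
$$

The matrix $\hat A=\hat PA$ spans $\hat L$, and $\|(\hat A-A)w\|=o(\tau^{3/2})$ for bounded $w$.

The scalar function $x\mapsto(x-y)^2+\mathcal P_\gamma(x;\tau)$ is strictly convex. Write its minimizer as $\eta(y)=y+h(y)$ and its minimum as $\gamma\tau^2/2-\psi(y)$. The function $h$ is odd, and

$$
h(y)=\begin{cases}-y,&0\le y\le\tau/2,\\ -(\gamma\tau-y)_+/(2\gamma-1),&y>\tau/2.\end{cases}
$$

Thus $\eta$ is Lipschitz and vanishes exactly on $[-\tau/2,\tau/2]$. Both $h$ and $\psi$ vanish outside $[-\gamma\tau,\gamma\tau]$. Direct integration gives $\int h^2=\gamma\tau^3/6$, and scaling gives $\int\psi=C_\gamma\tau^3$ with $C_\gamma>0$. We apply these functions to vectors coordinatewise.

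Let $s_k=B_k\hat x_k$. We prove by induction, along subsequences, that

$$
s_k=Aw_k+h(Au_k)+o(\tau^{3/2}), \tag{A.8}
$$

where $u_k\to v_k$, the $v_k$ form a greedy sequence, and the $w_k$ converge to their Gram–Schmidt orthonormalization. Assume this for $k<i$. All sums over $k$ below run over $k<i$.

*Step 1: two identities.* For bounded $x$ and $w$, put

$$
b_k=\langle x,s_k\rangle,\qquad u=w+\sum_kb_kw_k,\qquad y=Au+\sum_kb_kh(Au_k).
$$

Then (A.8) gives

$$
B_ix-\hat Aw=x-y+o(\tau^{3/2}). \tag{A.9}
$$

Suppose that $u$ stays away from $\operatorname{span}(v_1,\dots,v_{i-1})$. Consider a row for which $y_j\neq u^\top a_j$ and one of these numbers is $O(\tau)$. Such a row lies in two slabs of width $O(\tau)$, with normals $u$ and $u_k$ for some $k$. The fraction of these rows is $O(\tau^2+\Delta)=o(\tau)$. Hence, for $F$ as in (A.1),

$$
\frac1p\sum_jF(y_j/\tau)=\tau\rho(u)\int F+o(\tau),\qquad
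\|h(y)-h(Au)\|=o(\tau^{3/2}). \tag{A.10}
$$

*Step 2: a competitor.* Let $v$ be a greedy choice after $v_1,\dots,v_{i-1}$. Put

$$
b_k^0=\lim v^\top w_k,\qquad y^0=Av+\sum_kb_k^0h(Au_k),\qquad x^0=\eta(y^0).
$$

Then $\langle x^0,s_k\rangle\to b_k^0$, $\|B_ix^0\|\to1$ and $\|x^0\|\to\|v\|<R$.

Apply (A.9) with $w=v-\sum_k\langle x^0,s_k\rangle w_k$. Since $\|h(Au_k)\|=O(\tau^{3/2})$, the corresponding $y$ equals $y^0+o(\tau^{3/2})$. By (A.10), the objective at $x^0$ is at most

$$
\gamma\tau^2/2-C_\gamma\tau^3\rho(v)+o(\tau^3). \tag{A.11}
$$

Dividing $x^0$ by $\|B_ix^0\|$ makes it feasible. This multiplies a loss of order $\tau^3$ by $1+o(1)$. It changes the penalty in a fraction $O(\tau)$ of the coordinates, by $o(\tau^2)$ each. Thus (A.11) bounds the minimum.

*Step 3: the limiting direction.* Let $x$ be a minimizer, put $s=B_ix$, and choose $w$ with $\hat Ps=\hat Aw$. By (A.11), $\ell(x)=O(\tau^2)$. Hence $\|w\|\to1$ and $w^\top w_k\to0$. The distance of $u$ from $\operatorname{span}(v_1,\dots,v_{i-1})$ therefore tends to one, and (A.10) applies.

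Comparison with (A.11) gives

$$
\ell(x)\le\frac{\gamma\tau^2}{2p}\#\{j:|x_j|<\gamma\tau\}
\le\frac{\gamma\tau^2}{2p}\#\{j:|y_j|<3\gamma\tau\}+\frac{\|x-y\|^2}{8\gamma}.
$$

By (A.9), $\|x-y\|^2\le2\ell(x)+o(\tau^3)$. It follows that $\ell(x)=O(\tau^3)$, and then that $\ell(x)=\|x-y\|^2+o(\tau^3)$.

Coordinatewise minimization shows that the objective is at least
$$
\gamma\tau^2/2-C_\gamma\tau^3\rho(u)+o(\tau^3).
$$
By (A.11), every limit $v_i$ of $u$ is a greedy choice. Also $\|x-Av_i\|\to0$, so the bound $R$ is inactive.

*Step 4: exact zeros.* Put $e=s-\hat Ps$. The first-order condition is

$$
2B_ie+\xi=2\mu s,
$$

where $\mu$ is a multiplier and $\xi_j$ is a subgradient of the penalty at $x_j$. Taking the inner product with $x$ and using $|\xi_jx_j|\le\gamma\tau^2$ gives $\mu=O(\tau^2)$. Moreover,
$$
\langle e,s_k\rangle=\langle e,(I-\hat P)s_k\rangle=O(\tau^3).
$$

Put $y'=x-B_ie+\mu s$. The first-order condition says that $x=\eta(y')$, and (A.9) gives $\|y'-y\|=o(\tau^{3/2})$. Hence

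$$
x=y+h(Au)+o(\tau^{3/2}).
$$

This proves (A.8) for $k=i$, with $w_i=w$ and $u_i=u$. It also gives $\ell(x)=\gamma\tau^3\rho(v_i)/6+o(\tau^3)$.

For each fixed $\nu>0$, only a fraction $o(\tau)$ of the coordinates have $|y'_j-y_j|>\nu\tau$. Since $x_j=0$ exactly when $|y_j'|\le\tau/2$, (A.10) shows that the fraction of zeros in $x$ is $\tau\rho(v_i)+o(\tau)$.

Finally, the $s_i$ form an orthonormal basis of $\mathcal M(\hat Q)$, so $r\hat{\mathcal D}^2=\sum_i\ell(\hat x_i)$. Summing over the columns completes the proof. ∎

## B Proof of Lemmas

### B.1 Lemma 1

**Lemma 1.** *Suppose that $\Delta<1/2$ and $r\epsilon^2<1$.*

*(a) Let $Q$ have rank $r$ and be within distance $\epsilon$ of $L$. Up to column scaling, $Q=P_QAW$ for some $W\in\mathcal W$, and $\zeta(Q)\le z(W,\epsilon)+2\Delta$.*

*(b) We have $|Z(L,\epsilon)-z(\epsilon)|\le2\Delta+2/p$.*

*Proof.* For every $Q$ of rank $r$,

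$$
(1-\Delta)\,\mathcal D^2(L,\mathcal M(Q))\le\frac{\|A-P_QA\|_F^2}{pr}\le(1+\Delta)\,\mathcal D^2(L,\mathcal M(Q)). \tag{B.1}
$$

The function $G_{W,\tau}/(r\tau^2)$ takes values in $[0,1]$, and its upper level sets belong to $\mathcal C$. Its sample and population means thus differ by at most $\Delta$.

(a) Since $r\epsilon^2<1$, the matrix $X=P_QA$ has rank $r$. This gives the representation. Let $x_j^\top$ be row $j$ of $X$, and let $T_j$ be the zero set of row $j$ of $Q$. Then $P_{T_j}x_j=0$, so

$$
\tau^2|T_j|-\|a_j-x_j\|^2\le G_{W,\tau}(a_j).
$$

Average over $j$, use (B.1), and minimize over $\tau$. This gives $\zeta(Q)\le z(W,\sqrt{1+\Delta}\,\epsilon)+\Delta$, and (A.2) proves (a).

(b) The upper bound follows from (a). For the lower bound, fix $W$ and choose a probability distribution on subsets $T$ for each row. Maximize the average of $|T|/r$, subject to the average of $\|P_Ta_j\|^2/r$ being at most $(1-\Delta)\epsilon^2$. By linear programming duality, the optimal value is

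$$
\inf_{\tau>0}\frac1{\tau^2}\Big\{(1-\Delta)\epsilon^2+\frac1{pr}\sum_jG_{W,\tau}(a_j)\Big\}\ge z(W,\epsilon)-2\Delta .
$$

There are $p+1$ constraints besides nonnegativity, so a basic optimal solution randomizes in at most one row. Use $T=\varnothing$ in that row, losing at most $r$ zeros.

Let $X$ have rows $(a_j-P_{T_j}a_j)^\top$. Then $XW$ has the selected zeros. Keep a maximal independent set of its columns, and complete it to rank $r$ with coordinate vectors. This loses at most $r$ more zeros. The resulting column space contains $\mathcal M(X)$, so by (B.1) it is within distance $\epsilon$ of $L$. ∎

### B.2 Lemma 2

For unit vectors $w_1,\dots,w_r$, put

$$
g_i=\{\tau^2-(w_i^\top a)^2\}_+,\qquad \Lambda=\mathrm E\Big(\sum_ig_i-\max_ig_i\Big).
$$

**Lemma 2.** *Assume (C1) and $0<\tau\le1$.*

*(a) Uniformly over $W\in\mathcal W$,*
$$
\Gamma(W,\tau)=\mathrm E\max_ig_i+O(\tau^4)=\tfrac43\tau^3\sum_i\rho(w_i)-\Lambda+O(\tau^4),
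$$
*and $\max_{i<k}\mathrm E\min(g_i,g_k)\le\Lambda\le\sum_{i<k}\mathrm E\min(g_i,g_k)$.*

*(b) Suppose that $\pm w_k=w_i\cos\theta+u\sin\theta$, where $0<\theta\le\pi/2$ and $u\perp w_i$ is a unit vector. For positive constants $c$ and $C$,*
$$
\frac{c\tau^4}{\theta+\tau}\le\mathrm E\min(g_i,g_k)\le\frac{C\tau^4}{\theta}.
$$
*If $\tau/\theta\to0$, the expectation equals $2\tau^4\{f_2(0,0)+o(1)\}/\sin\theta$, where $f_2$ is the density of $(w_i^\top a,u^\top a)$.*

*Proof.* (a) We have $0\le G_{W,\tau}-\max_ig_i\le r\tau^2$. The difference vanishes unless $\|P_Ta\|^2\le r\tau^2$ for some set $T$ of size two. Each $P_T$ of this kind is an orthogonal projection of rank two. The event therefore has probability $O(\tau^2)$, however close the columns are. Also, $\mathrm Eg_i=\frac43\tau^3\rho(w_i)+O(\tau^4)$. The bounds on $\Lambda$ hold pointwise before taking expectations.

(b) A change of variables gives

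$$
\mathrm E\min(g_i,g_k)=\frac1{\sin\theta}\iint\{\tau^2-\max(s^2,s'^2)\}_+\,
f_2\Big(s,\frac{s'-s\cos\theta}{\sin\theta}\Big)\,ds\,ds'.
$$

The first factor of the integrand has integral $2\tau^4$. This proves the upper bound and the asymptotic formula.

For the lower bound, consider the event $|w_i^\top a|\le\tau/4$ and $|u^\top a|\le\tau/\{4(\theta+\tau)\}$. Its probability is at least a constant times $\tau^2/(\theta+\tau)$, and on it $\min(g_i,g_k)\ge3\tau^2/4$. ∎

### B.3 Lemma 3

Let $x_1,\dots,x_r$ be distinct points of $w_*^\perp$. Call two of them *adjacent* if no other point lies on the segment joining them. With $u_{ik}=(x_i-x_k)/\|x_i-x_k\|$, define

$$
\mathcal E(x)=\sum_iH(x_i)+\sum_{\{i,k\}\ \text{adjacent}}\frac{\beta(u_{ik})}{\|x_i-x_k\|}.
$$

**Lemma 3.** *We have $\mathcal E(x)\ge Kc_r$. Equality holds if and only if, after relabeling, $x_i=\alpha(u)y_i^*u$ for some $u\in\mathcal U$.*

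*Proof.* **Step 1.** We show that $\chi_k=k^{1/3}c_k/\binom k2$ is strictly decreasing for $k\ge2$.

Let $y$ attain $c_k$, and put

$$
\delta_m=y_{m+1}-y_m,\qquad V=\sum_my_m^2,\qquad B=\sum_m\delta_m^{-1}.
$$

Optimizing the scale of $y$ shows that $c_k=3(VB^2/4)^{1/3}$.

We construct $k+1$ points by the degree elevation rule for Bézier curves (Farin, 2002):

$$
y'_m=\frac{(m-1)y_{m-1}+(k+1-m)y_m}{k},\qquad m=1,\dots,k+1.
$$

Terms with coefficient zero are omitted. Their gaps are

$$
\delta'_m=\frac{(m-1)\delta_{m-1}+(k-m)\delta_m}{k}.
$$

Let $V'$ and $B'$ be the corresponding sums. Convexity of the reciprocal gives

$$
B'\le\frac{k}{(k-1)^2}\sum_{m=1}^k\Big(\frac{m-1}{\delta_{m-1}}+\frac{k-m}{\delta_m}\Big)=\frac{k^2}{(k-1)^2}B .
$$

Expanding the squares gives

$$
V'=\frac{k+1}{k}V-\frac1{k^2}\sum_mm(k-m)\delta_m^2 .
$$

Since $\sum_my_m=0$, the Cauchy–Schwarz inequality yields

$$
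kV=\sum_{i<l}(y_l-y_i)^2\le\sum_{i<l}(l-i)\sum_{i\le m<l}\delta_m^2=\frac k2\sum_mm(k-m)\delta_m^2 .
$$

Hence $V'\le(k+2)(k-1)V/k^2$. Using $c_{k+1}\le3(V'B'^2/4)^{1/3}$, we obtain

$$
\Big(\frac{\chi_{k+1}}{\chi_k}\Big)^3
\le\frac{k+1}{k}\cdot\frac{(k+2)(k-1)}{k^2}\cdot\frac{k^4}{(k-1)^4}\cdot\frac{(k-1)^3}{(k+1)^3}
=\frac{k(k+2)}{(k+1)^2}<1 .
$$

**Step 2.** We have

$$
\sum_iH(x_i)\ge\frac1r\sum_{i<l}H(x_i-x_l),
$$

with equality exactly when $\sum_ix_i=0$. Every pair of points lies on exactly one line, so we may group the pairs by lines.

Consider a line with unit direction $u$ containing $k\ge2$ of the points. Let $s_1<\dots<s_k$ be their centered coordinates along it. This line contributes

$$
\frac krH(u)\sum_ms_m^2+\beta(u)\sum_m\frac1{s_{m+1}-s_m}
\ \ge\ K\Big(\frac kr\Big)^{1/3}c_k
\ \ge\ Kr^{-1/3}\chi_r\binom k2 .
$$

The first inequality follows by rescaling (2), and the second from Step 1. The numbers $\binom k2$ sum to $\binom r2$ over all lines, so $\mathcal E(x)\ge Kc_r$.

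The second inequality is strict when $k<r$. Equality therefore requires a single line, $\sum_ix_i=0$, $u\in\mathcal U$ and $s=\alpha(u)y^*$. These conditions are also sufficient. ∎

### B.4 Lemma 4

**Lemma 4.** *Assume (C1) and (C2). Let $\tau\to0$, let $W\in\mathcal W$ depend on $\tau$, and let $\Phi$ be given by (A.6).*

*(i) Suppose that $\Phi(W,\tau)$ is bounded above. After sign changes, every subsequence has a further subsequence along which $w_i=w(\tau^{1/3}\{x_i+o(1)\})$ for distinct $x_1,\dots,x_r$, and $\liminf\Phi\ge\mathcal E(x)$.*

*(ii) Suppose that $w_i=w(\tau^{1/3}s_{i,\tau}u)+O(\tau^3)$, where $u\perp w_*$ is a unit vector, $s_{i,\tau}\to s_i$ and $s_1<\dots<s_r$. Then $\Phi\to\mathcal E(s_1u,\dots,s_ru)$.*

*(iii) Suppose that $\limsup\Phi\le Kc_r$. Then every limit $x$ in (i) is a minimizer in Lemma 3, and $\sigma_3(W)=o(\tau)$ if $r\ge3$.*

*Proof.* By Lemma 2(a),

$$
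\Phi=\tau^{-2/3}\sum_i\Big\{1-\frac{\rho(w_i)}{\rho_*}\Big\}+\frac{3\Lambda}{4\rho_*\tau^{11/3}}+O(\tau^{1/3}). \tag{B.2}
$$

The first two terms are nonnegative.

(i) By (C2), boundedness of the first term places every $w_i$ within $O(\tau^{1/3})$ of $\pm w_*$. By Lemma 2(b), boundedness of the second keeps all pairwise angles above a constant times $\tau^{1/3}$. We can thus extract distinct limits $x_i$. The first term converges to $\sum_iH(x_i)$, and Lemma 2(b) gives

$$
\frac{3\,\mathrm E\min(g_i,g_k)}{4\rho_*\tau^{11/3}}\to\frac{\beta(u_{ik})}{\|x_i-x_k\|}. \tag{B.3}
$$

Suppose that $x_i,x_k,x_l$ are not collinear. The parallelepiped spanned by $w_i,w_k,w_l$ then has volume of order $\tau^{2/3}$. Hence

$$
\mathrm P(g_ig_kg_l>0)=O(\tau^{7/3}).
$$

Outside these events, the points $x_i$ with $g_i>0$ are collinear, and the adjacent pairs among them form a forest. For a forest,

$$
\sum_{\text{edges }\{i,k\}}\min(g_i,g_k)\le\sum_ig_i-\max_ig_i .
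$$

To see this, root each tree at its largest value and charge every edge to its child. This is the device behind the bound of Hunter (1976). Since $g_i\le\tau^2$, it follows that

$$
\Lambda\ge\sum_{\{i,k\}\ \text{adjacent}}\mathrm E\min(g_i,g_k)-O(\tau^{13/3}).
$$

Equations (B.2) and (B.3) prove (i).

(ii) Each $g_i$ is $2\tau$-Lipschitz as a function of $w_i^\top a$. The perturbations therefore change $\mathrm E\max_ig_i$ by $O(\tau^4)$. In evaluating this expectation, we may take $w_i=w_*\cos\theta_i+u\sin\theta_i$, with $\theta_1<\dots<\theta_r$ all tending to zero.

Let $N(v)$ be the number of maximal runs of consecutive indices in $\{i:g_i>v\}$. For any nonnegative numbers $g_i$,

$$
\sum_ig_i-\max_ig_i=\sum_{i<r}\min(g_i,g_{i+1})+\int_0^\infty\{N(v)-1\}_+\,dv. \tag{B.4}
$$

Write $(w_*^\top a,u^\top a)=\varrho(\cos\vartheta,\sin\vartheta)$, so that $w_i^\top a=\varrho\cos(\vartheta-\theta_i)$. If $\varrho>2\tau$, the set

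$$
\{\theta:\tau^2-\varrho^2\cos^2(\vartheta-\theta)>v\}
$$

consists of intervals separated by gaps longer than $2\pi/3$. Thus $N(v)\le1$ for all $v\ge0$. The event $\varrho\le2\tau$ contributes $O(\tau^4)$ to the expectation of the integral in (B.4). Now (B.2) and (B.3) prove (ii).

(iii) The first assertion follows from (i) and Lemma 3. Label the limiting points in order along their line. By (B.2)–(B.4), the integral in (B.4) has expectation $o(\tau^{11/3})$. For $1<i<r$, that integral is at least $\{\min(g_{i-1},g_{i+1})-g_i\}_+$.

Write

$$
w_i=b\,w_{i-1}+b'w_{i+1}+\xi,\qquad\xi\perp w_{i-1},w_{i+1}.
$$

The matrix $(w_{i-1},w_{i+1})$ has smallest singular value of order $\tau^{1/3}$. Hence $(b,b')$ converges to the barycentric coordinates of $x_i$ between $x_{i-1}$ and $x_{i+1}$, both of which lie in $(0,1)$.

Suppose that $\|\xi\|\ge c\tau$ along a subsequence, for some $c>0$. Consider the event

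$$
|w_{i-1}^\top a|\le\tau/4,\qquad |w_{i+1}^\top a|\le\tau/4,\qquad 2/c\le\xi^\top a/\|\xi\|\le2/c+1 .
$$

It restricts a three-dimensional projection of $a$ to a bounded set with volume of order $\tau^{5/3}$. Its probability is therefore at least a constant times $\tau^{5/3}$. On this event, $g_i=0$ and $g_{i-1},g_{i+1}\ge\tau^2/2$. The expectation of the integral in (B.4) is then at least a constant times $\tau^{11/3}$, a contradiction.

Thus $\xi=o(\tau)$. Solving successively for $w_{i+1}$ shows that every column of $W$ is within $o(\tau)$ of $\operatorname{span}(w_1,w_2)$. This gives $\sigma_3(W)=o(\tau)$. ∎

## C Existing Definitions and Results

**Result 1** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). The positivity sets of a finite-dimensional vector space of functions form a Vapnik–Chervonenkis class. So do the Boolean combinations of a bounded number of such sets. For $p$ independent and identically distributed observations, the largest difference between empirical and population probabilities over such a class is $O_p(p^{-1/2})$.

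**Result 2** (Hensley, 1980). An even log-concave density $g$ on $\mathbb R$ with variance one satisfies $12^{-1/2}\le g(0)\le2^{-1/2}$. This applies in Section 5.3 because marginals of log-concave densities are log-concave.
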